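\documentclass[11pt]{article}
\usepackage[margin=3cm]{geometry}
\usepackage[T1]{fontenc}
\usepackage{lmodern,booktabs}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage[shortlabels]{enumitem}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=red]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\HH}{\mathbb{H}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\DD}{\mathbb{D}}
\newcommand{\TT}{\mathbb{T}}
\newcommand{\PP}{\mathcal{P}}
\newcommand{\Err}{\mathcal{E}}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\lin}{span}
\allowdisplaybreaks

\title{\bfseries On the Best Possible Rate of Forward--Backward Splitting for a Given Linear Operator}
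\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the inclusion $0\in(A+B)(x)$, where $A$ is maximally monotone and $B$ is affine with a strongly monotone linear part $M$. For each individual $M$, we determine the best linear rate that a deterministic method can guarantee from resolvents of $A$ and forward evaluations of $B$, uniformly in $A$ and in the dimension. It is the least $q$ for which $M$ is the value at $q$ of a power series with positive real part in the unit disk whose $k$th coefficient is a polynomial of degree at most $k$ in $M$. After $N$ rounds of evaluations, the minimax relative error lies between $q^N$ and $2q^N/(1-q)$, and a stationary generalized forward--reflected--backward method achieves the upper bound. If evaluations are counted one by one, the same $q$ gives the complexity up to logarithmic factors. A parameter-free variant attains the rate asymptotically, also for nonlinear $B$ with derivative $M$ at the solution. Finally, we show that the optimal complexity can differ by powers of the condition number from the values suggested by the spectrum, by the numerical range and by Peaceman--Rachford splitting.
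\end{abstract}

\section{Introduction}
Given a real Hilbert space $\HH$, we seek a point $x\in\HH$ with
\begin{equation}\label{main}
0\in(A+B)(x),
\end{equation}
where $A:\HH\rightrightarrows\HH$ is maximally monotone and $B:\HH\to\HH$ is monotone and $L$-Lipschitz. Splitting methods for \eqref{main} access $A$ through its resolvents $J_{\lambda A}=(I+\lambda A)^{-1}$ and $B$ through its values. The simplest is the \emph{forward--backward} (FB) method \cite{LM},
\[
x_{k+1}=J_{\lambda A}(x_k-\lambda Bx_k),
\]
which needs a further assumption such as cocoercivity. Tseng \cite{Tseng} removed that assumption at the price of a second evaluation of $B$. The \emph{forward--reflected--backward} (FRB) method of Malitsky and Tam \cite{MT},
\[
x_{k+1}=J_{\lambda A}(x_k-2\lambda Bx_k+\lambda Bx_{k-1}),
\]
reuses the previous evaluation instead. It converges for $\lambda<\frac1{2L}$, and this bound is sharp \cite{Shehu}. One more step of memory gives the \emph{generalized forward--reflected--backward} (GFRB) method,
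\begin{equation}\label{GFRB}
x_{k+1}=J_{\lambda A}\bigl((1-\alpha)x_k+\alpha x_{k-1}-\lambda(\delta+2)Bx_k+\lambda(2\delta+1)Bx_{k-1}-\lambda\delta Bx_{k-2}\bigr).
\end{equation}
Soe, Vetrivel and Yao \cite{SVY} analyzed \eqref{GFRB} with step-sizes that do not use $L$. They also tested whether the extra memory makes the method faster, taking $A=0$ and two linear operators $B$. For the planar rotation, with $\alpha=0$ and the limiting step-size, they found that no $\delta$ improves on the rate $1/\sqrt2$ of FRB. For the identity, they obtained arbitrarily fast rates from special initial points.

These examples raise a general question. \emph{For a given linear forward operator, what is the best rate that can be guaranteed for every $A$, and is it attained by a method of reflected type?} Accordingly, except in Theorem~\ref{thm:free}, we assume that
\begin{equation}\label{affine}
Bx=Mx+b,\qquad \langle Mx,x\rangle\ge\mu\|x\|^2,\qquad \|M\|\le L,\qquad \mu>0,
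\end{equation}
and write $\kappa=L/\mu$. This covers strongly monotone affine variational inequalities, linear complementarity problems, and regularized least-squares and bilinear saddle point problems.

For $A=0$ the answer is classical. Krylov methods are essentially optimal \cite{Nem}, and their asymptotic rate is given by the Green function of the spectrum \cite{Nev}. Faber polynomials give bounds in terms of the numerical range \cite{Eier,Beck}. This theory was applied to games by Azizian et al.\ \cite{Az} and by Shugart and Altschuler \cite{SA}, and recent matrix--vector lower bounds appear in \cite{DEM,CEMMU}. All of these results rest on approximation by polynomials in $M$. Once a resolvent is inserted, the error is no longer such a polynomial.

For $A\neq0$, the optimality results known to us concern classes of operators described by a few constants. In composite convex minimization, OptISTA \cite{JGR} and Prox-ITEM \cite{UBDT} are exactly optimal. Li, Lestas and Nagahara \cite{LLN} showed that many rate bounds obtained in the framework of \cite{LRP} survive the addition of a projection. In these results the nonsmooth term costs essentially nothing. For an individual operator we will see that it can cost a power of $\kappa$.

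Our results are the following. They are stated in terms of the number $q(M)\in[0,1)$ of Definition~\ref{def:symbol} and of $T(M)=1/\log(1/q(M))$.
\begin{itemize}
\item We extend GFRB by allowing polynomials in $M$ as coefficients, and prove that the extension is optimal among all deterministic methods, for every $M$. The minimax relative error after $N$ rounds of forward evaluations satisfies
\[
q(M)^N\le\Err_N(M)\le\frac{2\,q(M)^N}{1-q(M)}\qquad(N\ge1)
\]
(Theorem~\ref{thm:main}). A round is a batch of evaluations that can be made simultaneously. We assume neither normality nor any shape of the spectrum. The method uses one resolvent per round, while the lower bound allows arbitrarily many.
\item If evaluations are counted one by one, relative accuracy $\varepsilon$ requires at least $T\log(1/\varepsilon)$ of them, and $O(t\log^3t\,\log(t/\varepsilon))$ suffice, where $T=T(M)$ and $t=O(1+T)$ (Theorem~\ref{thm:single}).
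\item One method, which knows nothing about $B$, attains $q(M)$ asymptotically for all $M$. It does so also for nonlinear $B$ with derivative $M$ at the solution (Theorem~\ref{thm:free}).
\item For methods that evaluate $B$ only at feasible points, as FB, FRB and \eqref{GFRB} do, the best rate is determined by the numerical range (Theorem~\ref{thm:feasible}). We give operators for which the complexity is $O(\kappa^{1/4})$ when $A=0$, is $\kappa^{3/4+o(1)}$ for general $A$, and is at least of order $\kappa^{5/6}$ for all such methods.
\end{itemize}

Several of our tools have precedents. Positive real parts yield Lyapunov functions for multistep methods in the work of Dahlquist \cite{Dahl}, and analytic interpolation from robust control bounds the rate of stationary gradient methods in \cite{UPS}. The resisting oracle comes from \cite{Nem}, and shifts are standard hard instances for fixed-point iterations \cite{PR}. Polynomial approximation of tensor powers is studied in query complexity \cite{Sher}. The main new step is Lemma~\ref{lem:tensor}, which turns such approximations into a splitting method.

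\section{Preliminaries}
All Hilbert spaces are nonzero and separable. For monotone operators we follow \cite{BC}. Under \eqref{affine}, problem \eqref{main} has a unique solution $x^*$. A real operator is identified with its complexification, which has the same norm, and $\re G=(G+G^*)/2$. Tensor products of operators act on the Hilbert tensor product and carry the operator norm. We put
\[
\PP_k=\{p(M):\ p\text{ a real polynomial},\ \deg p\le k\},\qquad C_c=(cI-M)(cI+M)^{-1}\quad(c>0).
\]
Since $\|(cI-M)x\|^2=\|(cI+M)x\|^2-4c\langle Mx,x\rangle$, we have $\|C_c\|<1$. The open unit disk is $\DD$ and its boundary is $\TT$. Integrals of functions over $\TT$ use normalized arc length, and $\pi_r(\zeta)=(1-r^2)/|\zeta-r|^2$ is the Poisson kernel at $r\in(0,1)$.

The next three lemmas collect standard facts.

\begin{lemma}\label{lem:vectors}
Let $X$ be a finite-dimensional space of bounded operators on a real or complex Hilbert space $\EE$. Let operators act componentwise on $\EE^m$.
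\begin{enumerate}[(i)]
\item If $\varphi\in X^*$ and $P\in X^{\otimes n}$, then $|\varphi^{\otimes n}(P)|\le\|\varphi\|^n\|P\|$.
\item For every bounded operator $G$ and $\eta>0$, there are $m$ and a unit vector $u\in\EE^m$ with $\dist(Gu,Xu)\ge\dist(G,X)/(1+\eta)$.
\end{enumerate}
\end{lemma}
\begin{proof}
The convex hull of the functionals $P\mapsto\langle Pu,v\rangle$, with unit vectors $u,v\in\EE$, is balanced and norming. Its closure is therefore the unit ball of $X^*$, and by finite dimensionality it contains the open ball. Hence every $\varphi\in X^*$ can be written as $\varphi(P)=\langle Pu,v\rangle$ with $u,v\in\EE^m$, $\|u\|=1$ and $\|v\|\le(1+\eta)\|\varphi\|$. For (i), use $u^{\otimes n}$ and $v^{\otimes n}$ and let $\eta\to0$. For (ii), represent in this way a functional of norm at most one on $X+\lin\{G\}$ that vanishes on $X$ and equals $\dist(G,X)$ at $G$.
\end{proof}

\begin{lemma}[{\cite[Chapters 2 and 3]{DurenH}}]\label{lem:hardy}
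Let $0<r<1$, and let $H^1,H^\infty$ be the Hardy spaces of $\DD$.
\begin{enumerate}[(i)]
\item (F. and M. Riesz) A complex measure on $\TT$ that annihilates $\zeta^j$ for all $j\ge1$ has a density in $H^1$.
\item If $f\in H^1$, then $f(r)=\int f\pi_r$. If its boundary values are also bounded, then $f\in H^\infty$.
\item If $w$ is integrable on $\TT$ and $\inf w>0$, its outer function $\Omega$ satisfies $1/\Omega\in H^\infty$, $|\Omega|=w$ a.e., and $|\Omega(r)|=\exp\int\pi_r\log w\le\int w\pi_r$.
\end{enumerate}
\end{lemma}

\begin{lemma}\label{lem:conformal}
Let $W\subset\mathbb C$ be compact, convex and not a point. Let $\psi$ map $\DD$ conformally onto the complement of $W$ in the Riemann sphere with $\psi(0)=\infty$. Let $g_W=-\log|\psi^{-1}|$ be the Green function, extended by zero on $W$.
\begin{enumerate}[(i)]
\item (Bernstein--Walsh) If $\deg p\le k$, then $|p(s)|\le e^{kg_W(s)}\max_W|p|$ for all $s\in\mathbb C$.
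\item For $s\in W$ and $\zeta\in\DD$, we have $\re\dfrac{s-\psi(\zeta)}{\zeta\psi'(\zeta)}>0$.
\end{enumerate}
\end{lemma}
\begin{proof}
For (i), apply the maximum principle to $\zeta^kp(\psi(\zeta))$. For (ii), the function $f=1/(s-\psi)$ is univalent, $f(0)=0$, and its image is starlike about $0$. Thus $\re(\zeta f'/f)>0$ by \cite[Theorem 2.10]{DurenU}.
\end{proof}

\section{GFRB with polynomial coefficients}
We first describe the admissible coefficients, and then state the method and prove its convergence.

\begin{definition}\label{def:symbol}
Let $0\le q<1$. A \emph{$q$-symbol} of $M$ is a power series $Z(\zeta)=\sum_{k\ge0}Z_k\zeta^k$, convergent in $\DD$, such that
\begin{equation}\label{symbol}
Z_k\in\PP_k\quad(k\ge0),\qquad \re Z(\zeta)\succeq0\quad(\zeta\in\DD),\qquad Z(q)=M.
\end{equation}
We write $Z_0=\gamma I$. The infimum of the $q$ for which a $q$-symbol exists is denoted by $q(M)$.
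\end{definition}

For fixed $q$, \eqref{symbol} is a convex feasibility problem that involves neither $A$ nor $b$.

\begin{lemma}\label{lem:symbol}
The following statements hold.
\begin{enumerate}[(i)]
\item Every $q$-symbol satisfies $\gamma>0$, $\|Z_k\|\le2\gamma$ and $\frac{1-q}{1+q}\gamma I\preceq\re M\preceq\frac{1+q}{1-q}\gamma I$.
\item We have $q(M)<1$, and a $q$-symbol exists for every $q\in[q(M),1)$.
\item Let $c>0$. A $q$-symbol exists if and only if there is a series $F(\zeta)=\sum F_k\zeta^k$ with $F_k\in\PP_k$, $\|F\|\le1$ on $\DD$ and $F(q)=C_c$.
\end{enumerate}
\end{lemma}
\begin{proof}
(i) Harnack's inequality for $\re\langle Z(\zeta)x,x\rangle$ gives the bounds on $\re M$, and hence $\gamma>0$. For $k\ge1$ and $r<1$ we have $r^kZ_k=2\int\zeta^{-k}\re Z(r\zeta)$ and $\int\re Z(r\zeta)=\gamma I$. The Cauchy--Schwarz inequality gives $r^k\|Z_k\|\le2\gamma$.

(ii) For $\gamma=L^2/\mu$ we have $\|M-\gamma I\|\le\gamma\sqrt{1-\kappa^{-2}}$. So $\gamma I+(M-\gamma I)\zeta/q$ is a $q$-symbol when $q$ is close to $1$. Next take $q_i$-symbols with $q_i\to q(M)$. By (i) their coefficients are uniformly bounded, and each $\PP_k$ is finite-dimensional. A subsequence thus converges locally uniformly to a $q(M)$-symbol. Finally, if $Z$ is a $q$-symbol and $q<q'<1$, then $Z(q\zeta/q')$ is a $q'$-symbol.

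(iii) Use the mutually inverse maps $F=(cI-Z)(cI+Z)^{-1}$ and $Z=c(I-F)(I+F)^{-1}$, which exchange the conditions $\re Z\succeq0$ and $\|F\|\le1$. The second map is defined because $\|F(q)\|<1$, so that the Schwarz--Pick lemma, applied to $\langle F(\cdot)u,v\rangle$, gives $\|F(\zeta)\|<1$ on $\DD$. The constant terms are scalar and $\PP_j\PP_k\subset\PP_{j+k}$. By induction on $k$, both maps preserve the condition on the coefficients.
\end{proof}

\begin{algorithm}[ht]
\caption{GFRB with polynomial coefficients for \eqref{main}}\label{alg:main}
\begin{algorithmic}[1]
\State \textbf{Initialize:} Choose $x_0\in\HH$ and a $q$-symbol $Z$ of $M$. Set $\lambda=1/\gamma$.
\For{$k=1,2,\dots$}
\State \textbf{Compute:}
\begin{equation}\label{update}
x_k=J_{\lambda A}\Bigl(x_0-\lambda Bx_0-\lambda\sum_{j=1}^{k-1}q^jZ_j(x_{k-j}-x_0)\Bigr).
\end{equation}
\EndFor
\end{algorithmic}
\end{algorithm}

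Products with $M$ are obtained from $Mv=B(x_0+v)-Bx_0$. The first round evaluates $Bx_0$. Round $k\ge2$ computes $M^j(x_{k-j}-x_0)$, $1\le j<k$, from the known vectors $M^{j-1}(x_{k-j}-x_0)$. Hence $x_N$ costs $N$ rounds and $N$ resolvents. If all $Z_k$ lie in $\PP_1$, each round is a single evaluation at the latest iterate. In particular, \eqref{update} is \eqref{GFRB} with $x_{-2}=x_{-1}=x_0$ when
\[
Z(qw)=\lambda^{-1}\bigl(1-(1-\alpha)w-\alpha w^2\bigr)I+\bigl((\delta+2)w-(2\delta+1)w^2+\delta w^3\bigr)M .
\]

If $q=0$, then $M=\gamma I$ and $x_1=x^*$. So let $q>0$. For later use we allow errors $\xi_k$, and consider any sequence with
\begin{equation}\label{inexact}
a_k+Bx_0+\sum_{j=0}^{k-1}q^jZ_j(x_{k-j}-x_0)=\xi_k,\qquad a_k\in Ax_k\qquad(k\ge1).
\end{equation}
Algorithm~\ref{alg:main} is the case $\xi_k=0$. Put $a^*=-Bx^*\in Ax^*$, $e_k=x_k-x^*$ for $k\ge0$, and $e_k=e_0$ for $k<0$. Since $\sum_jq^jZ_j=M$, equation \eqref{inexact} becomes
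\begin{equation}\label{erroreq}
a_k-a^*+\sum_{j\ge0}q^jZ_je_{k-j}=\xi_k\qquad(k\ge1).
\end{equation}

\begin{lemma}\label{lem:lyap}
For $k\ge0$, let
\[
S_k:=\sum_{i=-\infty}^{k}q^{-2i}\Bigl\langle e_i,\sum_{j\ge0}q^jZ_je_{i-j}\Bigr\rangle .
\]
Then $S_k\ge0$, and for $k\ge1$,
\begin{equation}\label{lyap}
\sqrt\gamma\,q^{-k}\|e_k\|\le\sqrt{S_k}+\sqrt{S_{k-1}},\qquad \sqrt{S_k}\le\sqrt{S_{k-1}}+q^{-k}\|\xi_k\|/\sqrt\gamma .
\end{equation}
\end{lemma}
\begin{proof}
For $y\in\ell^1(\mathbb Z;\HH)$ set $Q(y)=\sum_i\sum_{j\ge0}\langle y_i,Z_jy_{i-j}\rangle$, which converges absolutely. With $\hat y(\zeta)=\sum_iy_i\zeta^i$, Parseval's identity gives
\[
Q(y)=\lim_{r\uparrow1}\int\re\langle Z(r\zeta)\hat y(\zeta),\hat y(\zeta)\rangle\ge0 .
\]
Thus $\sqrt Q$ is a seminorm. Let $y^k$ have the entries $q^{-i}e_i$ for $i\le k$ and $0$ for $i>k$. Then $Q(y^k)=S_k$ and $Q(y^k-y^{k-1})=\gamma q^{-2k}\|e_k\|^2$, so the first inequality is the triangle inequality. By \eqref{erroreq} and the monotonicity of $A$,
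\[
S_k-S_{k-1}=q^{-2k}\langle e_k,\xi_k-(a_k-a^*)\rangle\le q^{-2k}\|e_k\|\|\xi_k\|\le\frac{q^{-k}\|\xi_k\|}{\sqrt\gamma}\bigl(\sqrt{S_k}+\sqrt{S_{k-1}}\bigr).
\]
This gives the second inequality.
\end{proof}

\begin{theorem}\label{thm:upper}
Let $A$ be maximally monotone and let $Z$ be a $q$-symbol of $M$ with $q>0$. Every sequence satisfying \eqref{inexact} obeys
\[
\|x_N-x^*\|\le\frac{2q^N}{1-q}\|x_0-x^*\|+\frac2\gamma\sum_{k=1}^Nq^{N-k}\|\xi_k\|\qquad(N\ge1).
\]
\end{theorem}
\begin{proof}
By Lemma~\ref{lem:symbol}(i), $S_0=\langle e_0,Me_0\rangle/(1-q^2)\le\gamma\|e_0\|^2/(1-q)^2$. Sum the second inequality of \eqref{lyap} and insert the result into the first.
\end{proof}

Algorithm~\ref{alg:main} needs a symbol. Asymptotically, neither this knowledge nor the linearity of $B$ is required. The proof uses an enumeration in the spirit of Levin \cite{Levin}, and we do not propose it as a practical procedure.

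\begin{theorem}\label{thm:free}
There is a method, with no problem-dependent parameters and at most one resolvent per round, that has the following property. Let $A$ be maximally monotone. Let $B$ be strongly monotone, Lipschitz, and Fr\'echet differentiable at the solution $x^*$ with derivative $M$. Then the point $\hat x_N$ held after $N$ rounds satisfies
\[
\limsup_{N\to\infty}\|\hat x_N-x^*\|^{1/N}\le q(M).
\]
\end{theorem}
\begin{proof}
The method holds a pair $(x,a)$ with $a\in Ax$, initially obtained from a resolvent. Its residual satisfies $\|a+Bx\|\ge\mu\|x-x^*\|$, where $\mu$ is the modulus of strong monotonicity.

A \emph{candidate} consists of a length $n\ge1$, a rational $\rho\in(0,1)$, and rational polynomials $w_0,\dots,w_{n-1}$ with $\deg w_j\le j$ and $w_0>0$. To try it, run $n$ steps of \eqref{update} from the current point $x_0$, with $w_j(M)$ in place of $q^jZ_j$ and $\lambda=1/w_0$. Each product $Mv$ is replaced by $B(x_0+v)-Bx_0$. Including the evaluation of the new residual, this takes $n$ rounds. Accept the new pair if its residual is at most $\rho^n$ times the old one. Otherwise keep the old pair.

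List the candidates so that each occurs infinitely often, and let $n_i$ be the length of the $i$th entry. This entry becomes available after $(n_1+\dots+n_i)^2$ rounds, and is deleted when it fails. Always try an available entry with the smallest $\rho$, and idle for a round if there is none. Among the first $N$ rounds, at most $2\sqrt N$ belong to failed or unfinished trials. Hence, if some entry with parameter $\rho$ is never deleted, the residual is at most $\rho^{N-O(\sqrt N)}$ times its initial value.

The polynomials $w_0=\gamma$, $w_1(s)=s-\gamma$ and $w_j=0$ for $j\ge2$ give FB with step $1/\gamma$, which is a contraction for large $\gamma$. So some candidate never fails, and $\hat x_N\to x^*$.

Now fix a rational $\rho\in(q(M),1)$ and a $q$-symbol with $0<q<\rho$. For the affine operator $Bx^*+M(\cdot-x^*)$, Theorem~\ref{thm:upper} and \eqref{erroreq} give
\[
\|a_n-a^*\|+L\|e_n\|\le K\bigl(nq^n\|e_0\|+\max_{k\le n}\|\xi_k\|\bigr)
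\]
with $K$ independent of $n$. The left-hand side bounds the true residual. Fix $n$ with $Knq^n\le\mu\rho^n/2$. By nonexpansiveness of the resolvents, all points used in a trial lie within $O(\|e_0\|)$ of $x^*$, uniformly for coefficients near the exact ones. Choose rational coefficients close enough to these. By differentiability at $x^*$, the trial then satisfies \eqref{inexact} with $K\|\xi_k\|\le\mu\rho^n\|e_0\|/2$ whenever $\|e_0\|$ is small. A sufficiently late copy of this candidate is therefore never deleted.
\end{proof}

\section{Rate of Convergence}
We now show that no method has a better rate than Algorithm~\ref{alg:main}. A method that knew the entries of $M$ would not need to evaluate it, and in a small dimension it could learn them. We therefore hide the coordinates and let the dimension be large, as is usual in oracle complexity.

An \emph{instance of type $M$} consists of a starting point $x_0\in\ell^2$, a maximally monotone $A$ on $\ell^2$, and an affine $B$ whose linear part is orthogonally equivalent to $M\oplus M\oplus\cdots$. This linear part has the same spectrum and numerical range as $M$, and the same polynomials define its symbols.

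An \emph{$N$-round method} is a deterministic procedure that may depend on $M$ in any way. It makes at most $N$ rounds. In a round it submits a finite list of points and then receives the values of $B$ there. Before, between and after the rounds it may evaluate resolvents $J_{\lambda A}$ adaptively, with any $\lambda>0$. Its total number of queries is bounded, but the bound is arbitrary. We make no span assumption.

Let $\Err_N(M)$ be the infimum of the numbers $c\ge0$ for which some $N$-round method returns $\hat x$ with $\|\hat x-x^*\|\le c\|x_0-x^*\|$ on all instances of type $M$. Call a method \emph{feasible} if it evaluates $B$ only on $\{x_0\}\cup\dom A$, and define $\Err^{\rm f}_N(M)$ in the same way for feasible methods.

\begin{theorem}\label{thm:main}
For every $M$ satisfying \eqref{affine} and every $N\ge1$,
\[
q(M)^N\le\Err_N(M)\le\frac{2\,q(M)^N}{1-q(M)} .
\]
\end{theorem}

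The proof takes three lemmas. The first reduces arbitrary methods to a chain of subspaces.

\begin{lemma}\label{lem:oracle}
Let $B'=M'+b'$ act on a real Hilbert space $\EE$, where $M'$ is orthogonally equivalent to a finite or countable sum of copies of $M$. Let $A'$ be maximally monotone with linear resolvents, and let $0\in(A'+B')(x')$. Suppose that subspaces $V_0\subset V_1\subset\cdots$ satisfy
\[
J_{\lambda A'}(V_k)\subset V_k\quad(\lambda>0),\qquad B'(V_k)\subset V_{k+1}.
\]
Then $\Err_N(M)\|x'\|\ge\dist(x',V_N)$. For the same bound on $\Err_N^{\rm f}(M)$, the second inclusion can be weakened to $B'(V_k\cap\dom A')\subset V_{k+1}$.
\end{lemma}
\begin{proof}
On $\EE^\infty=\EE\oplus\EE\oplus\cdots$, let $A'$ and $M'$ act componentwise, and take the constant term $(b',0,0,\dots)$. This model problem has the solution $(x',0,0,\dots)$, and its oracles preserve finite support.

Run a method from $x_0=0$. We maintain a finite-dimensional subspace $Y\subset\ell^2$, initially $\{0\}$, and a linear isometry $U$ from $Y$ into the finitely supported vectors of $\EE^\infty$. If the method submits $z\notin Y$, adjoin $z$ to $Y$ and map the new unit vector orthogonal to the old $Y$ into an unused copy of $\EE$, other than the first. Then compute the answer $v$ of the model at $Uz$. If $v\notin U(Y)$, extend $U$ by one dimension so that its range contains $v$. Return $U^{-1}v$. Within a round, adjoin all queries before computing any answer. Adjoin the output $\hat x$ in the same way as a query.

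At the end, $Y^\perp$ and $U(Y)^\perp$ are separable and infinite-dimensional, so $U$ extends to an isometry of $\ell^2$ onto $\EE^\infty$. Pulling the model back gives an instance of type $M$ on which the method makes exactly this run. The first component of each $Uz$ lies in the span of the first components of the answers received earlier. By induction, it lies in $V_k$ if $k$ rounds have been completed. For a feasible method, the first components of the forward queries also lie in $\dom A'$, so the weaker inclusion suffices. Hence $\|\hat x-x^*\|\ge\dist(x',V_N)$, while $\|x_0-x^*\|=\|x'\|$.
\end{proof}

Next we use $A$ to pass one vector through many independent copies of $M$. Write $C=C_1$, and put
\[
\PP_N^{(n)}=\lin\{P_1\otimes\dots\otimes P_n:\ P_i\in\PP_{k_i},\ k_1+\dots+k_n\le N\},\qquad D_N=\sup_{n\ge1}\dist\bigl(C^{\otimes n},\PP_N^{(n)}\bigr).
\]

\begin{lemma}\label{lem:chain}
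For all $N\ge0$, we have $D_{N+1}\le2(1+L)(1-\|C\|^2)^{-1/2}\,\Err_N(M)$.
\end{lemma}
\begin{proof}
Fix $n$. By Lemma~\ref{lem:vectors}(ii), there is a unit vector $u$ in some $\mathbb G=(\HH^{\otimes n})^m$ with
\[
\dist\bigl(C^{\otimes n}u,\PP_{N+1}^{(n)}u\bigr)\ge\tfrac12\dist\bigl(C^{\otimes n},\PP_{N+1}^{(n)}\bigr).
\]
Let $M_{(j)}$ and $C_{(j)}$ denote $M$ and $C$ acting on the $j$th tensor factor. On $\EE=\mathbb G^n$ let $\Sigma(v_1,\dots,v_n)=(0,v_1,\dots,v_{n-1})$, and define
\[
M'=M_{(1)}\oplus\dots\oplus M_{(n)},\qquad A'=(I+\Sigma)^{-1}(I-\Sigma),\qquad b'=-(I+\Sigma)^{-1}(u,0,\dots,0).
\]
For $x=(I+\Sigma)y$ we have $\langle A'x,x\rangle=\|y\|^2-\|\Sigma y\|^2\ge0$. So the bounded linear operator $A'$ is maximally monotone. The equation $(A'+B')x'=0$ is equivalent to
\[
(I+M')x'=\Sigma(I-M')x'+(u,0,\dots,0).
\]
Solving it one component at a time gives $(I+M_{(j)})x'_j=C_{(j-1)}\cdots C_{(1)}u$. Therefore
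\[
\|x'\|^2\le(1-\|C\|^2)^{-1},\qquad (I-M_{(n)})x_n'=C^{\otimes n}u .
\]
Let $V_k$ be the set of vectors all of whose $n$ components lie in $\PP_k^{(n)}u$. Since $\Sigma$ is nilpotent, the resolvents of $A'$ are polynomials in $\Sigma$ and preserve $V_k$. Also $b'\in V_0$ and $M'V_k\subset V_{k+1}$. If $x\in V_N$, then $(I-M_{(n)})x_n\in\PP_{N+1}^{(n)}u$, so
\[
(1+L)\|x-x'\|\ge\tfrac12\dist\bigl(C^{\otimes n},\PP_{N+1}^{(n)}\bigr).
\]
Apply Lemma~\ref{lem:oracle} and take the supremum over $n$.
\end{proof}

The third lemma shows that these linear instances are the only obstruction to a fast method.

\begin{lemma}\label{lem:tensor}
Let $0<\rho<1$. If $D_N\le K\rho^N$ for some $K$ and all $N\ge0$, then $q(M)\le\rho$.
\end{lemma}
\begin{proof}
Fix $r\in(\rho,1)$. Taking differences of successive best approximations, write
\begin{equation}\label{expansion}
C^{\otimes n}=\sum_{k\ge0}Q_k^{(n)},\qquad Q_k^{(n)}\in\PP_k^{(n)},\qquad\|Q_k^{(n)}\|\le K'\rho^k,
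\end{equation}
with $K'$ independent of $n$ and $k$. Let $\PP_k^{\mathbb C}$ be the complex span of $\PP_k$. Let $\mathcal A$ be the space of series $F=\sum F_k\zeta^k$ with $F_k\in\PP_k^{\mathbb C}$ and $\sum\|F_k\|<\infty$, normed by $\|F\|_\infty=\max_\TT\|F\|$. The element $F^0=\sum r^{-k}Q_k^{(1)}\zeta^k$ satisfies $F^0(r)=C$. We will show that
\[
\beta:=\inf\{\|F\|_\infty:\ F\in\mathcal A,\ F(r)=C\}\le1 .
\]

\emph{Step 1: a dual functional.} By the Hahn--Banach theorem, there is a functional $\Lambda$ on $\mathcal A$ of norm at most one that vanishes on $\{F:F(r)=0\}$ and has $\Lambda(F^0)=\beta$. For $P\in\PP_k^{\mathbb C}$ put $\ell(P)=\Lambda(r^{-k}\zeta^kP)$. This value does not depend on the choice of $k$, so $\ell$ is linear on $\bigcup_k\PP_k^{\mathbb C}$. Moreover $\beta=\sum_k\ell(Q_k^{(1)})$, with absolute convergence.

\emph{Step 2: its tensor powers.} We claim that, for all $n$ and $N$,
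\begin{equation}\label{claim}
|\ell^{\otimes n}(P)|\le r^{-N}\|P\|\qquad(P\in\PP_N^{(n)}).
\end{equation}
Let $X=\PP_N^{\mathbb C}$. Restrict $\Lambda$ to the $X$-valued elements of $\mathcal A$, and extend it to all continuous functions $\TT\to X$ without increasing its norm. The extension is an $X^*$-valued measure $\mathsf m$ of total variation at most one. For $k\le N$ and $P\in\PP_k^{\mathbb C}$,
\[
\int\zeta^j\,d\mathsf m(P)=r^j\ell(P)\qquad(j\ge k).
\]
Hence $\zeta^{k-1}(\zeta-r)\,d\mathsf m(P)$ annihilates all positive powers of $\zeta$, and by Lemma~\ref{lem:hardy}(i) it has a density in $H^1$. In particular $\mathsf m$ has a density, which we write as $h_\zeta\,\pi_r(\zeta)$ with $h_\zeta\in X^*$ and $\int\|h_\zeta\|\pi_r\le1$. On $\TT$ we have
\[
\pi_r(\zeta)=\frac{(1-r^2)\zeta}{(\zeta-r)(1-r\zeta)} .
\]
It follows that $\zeta^kh_\zeta(P)\in H^1$. By Lemma~\ref{lem:hardy}(ii), its value at $r$ is $r^k\ell(P)$.

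Let $\eta>0$, let $\Omega$ be the outer function of $\|h_\zeta\|+\eta$, and set $\nu_\zeta=\Omega(r)h_\zeta/\Omega(\zeta)$. By Lemma~\ref{lem:hardy}, $\|\nu_\zeta\|\le1+\eta$ a.e., and for $P\in\PP_k^{\mathbb C}$ the function $\zeta^k\nu_\zeta(P)$ lies in $H^\infty$ and equals $r^k\ell(P)$ at $r$.

Now let $P\in\PP_N^{(n)}$. Expanding $P$ into elementary tensors shows that $f(\zeta)=\zeta^N\nu_\zeta^{\otimes n}(P)$ lies in $H^\infty$ and that $f(r)=r^N\ell^{\otimes n}(P)$. By Lemma~\ref{lem:vectors}(i), $|f|\le(1+\eta)^n\|P\|$ a.e.\ on $\TT$. The same bound then holds at $r$, and $\eta\to0$ gives \eqref{claim}.

\emph{Step 3: removing the constant.} Fix $n$, and consider the two elements
\[
R_N=\sum_{k_1+\dots+k_n\le N}Q^{(1)}_{k_1}\otimes\dots\otimes Q^{(1)}_{k_n},\qquad R_N'=\sum_{k\le N}Q_k^{(n)}
\]
of $\PP_N^{(n)}$. By \eqref{expansion}, both are within $O(N^n\rho^N)=o(r^N)$ of $C^{\otimes n}$ as $N\to\infty$. So \eqref{claim} gives $\ell^{\otimes n}(R_N-R_N')\to0$. Since $\ell^{\otimes n}(R_N)\to\beta^n$, a second use of \eqref{claim} yields
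\[
\beta^n=\lim_{N\to\infty}\ell^{\otimes n}(R'_N)\le K'\sum_{k\ge0}(\rho/r)^k .
\]
The right-hand side does not depend on $n$. Hence $\beta\le1$.

\emph{Step 4: the symbol.} A minimizing sequence for $\beta$ has bounded coefficients in finite-dimensional spaces. A subsequence converges locally uniformly to some $F$ with $F_k\in\PP_k^{\mathbb C}$, $\|F\|\le1$ on $\DD$ and $F(r)=C$. Averaging $F(\zeta)$ with $\overline{F(\bar\zeta)}$ makes the coefficients real. By Lemma~\ref{lem:symbol}(iii), $q(M)\le r$. Let $r\downarrow\rho$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
For the upper bound, run Algorithm~\ref{alg:main} with a $q(M)$-symbol and use Theorem~\ref{thm:upper}. For the lower bound, suppose that $\Err_N(M)\le\rho^N$ for some $N\ge1$ and $0<\rho<q(M)$. Restarting a method from its own output shows that $\Err_k(M)\le\rho^{N\lfloor k/N\rfloor}$ for all $k$. Lemma~\ref{lem:chain} gives $D_k=O(\rho^k)$, and Lemma~\ref{lem:tensor} gives $q(M)\le\rho$, a contradiction.
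\end{proof}

\begin{remark}
Suppose that products with $M^*$ are also allowed in each round, and redefine $\PP_k$ as the span of the words of length at most $k$ in $M$ and $M^*$. Then Theorem~\ref{thm:main} holds with the same proof, since commutativity of the elements of $\PP_k$ was never used.
\end{remark}

\subsection{Rate of Convergence of Feasible Methods}
Assume that $M$ is not a multiple of $I$. Let $W$ be the closure of the numerical range of its complexification. This set is convex, symmetric about the real axis and contained in $\{\re s\ge\mu\}$. Put $q_W=e^{-g_W(0)}$.

\begin{theorem}\label{thm:feasible}
For every $N\ge1$, we have $q_W^N\le\Err_N^{\rm f}(M)\le2q_W^N/(1-q_W)$. The upper bound needs only one evaluation of $B$ per round.
\end{theorem}
\begin{proof}
Normalize $\psi$ in Lemma~\ref{lem:conformal} by $\psi(q_W)=0$. By symmetry it has real coefficients, and Lemma~\ref{lem:conformal}(ii) with real $s$ gives $\psi'(q_W)>0$. Set
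\[
Z(\zeta)=q_W\psi'(q_W)\,\frac{M-\psi(\zeta)I}{\zeta\psi'(\zeta)} .
\]
Up to a constant, this is the inverse of the generating function of the Faber polynomials used in \cite{Eier,Beck}. It is holomorphic in $\DD$, $Z_0$ is scalar, all $Z_k$ lie in $\PP_1$, and $Z(q_W)=M$. Lemma~\ref{lem:conformal}(ii), with $s=\langle Mu,u\rangle$ for unit vectors $u$, gives $\re Z\succeq0$. So Algorithm~\ref{alg:main} is feasible for this symbol, and Theorem~\ref{thm:upper} gives the upper bound.

For the lower bound, regard the complexification as the real space $\HH\oplus\HH$. The compression of $M\oplus M$ to the real plane $\mathbb Cu$ is multiplication by $\langle Mu,u\rangle$. Take a direct sum over a countable set of such values that is dense in $W$. We obtain a sum $M'$ of copies of $M$ and a closed subspace $V$ whose compression $G=P_VM'|_V$ satisfies $\|p(G)\|=\max_W|p|$ for all real polynomials $p$.

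By Lemma~\ref{lem:conformal}(i), $\dist(I,\lin\{G,\dots,G^N\})\ge q_W^N$. After passing to finitely many copies of this construction, Lemma~\ref{lem:vectors}(ii) gives a unit vector $x'\in V$ with
\[
\dist\bigl(x',\lin\{Gx',\dots,G^Nx'\}\bigr)\ge q_W^N/(1+\eta).
\]
Let $A'$ be the normal cone of $V$, whose resolvents equal $P_V$, and let $b'=-Gx'$. Then $x'$ is the solution. Apply the second part of Lemma~\ref{lem:oracle} with $V_k=\lin\{Gx',\dots,G^kx'\}\oplus V^\perp$, and let $\eta\to0$.
\end{proof}

\section{A Compressed Forward-Reflected-Backward Algorithm}
Algorithm~\ref{alg:main} may use about $N^2/2$ evaluations in $N$ rounds. In this section we reduce that number to a nearly linear one. We first make the coefficients vary slowly by a fractional change of variable, an idea related to the subordination of discrete semigroups \cite{Dungey}. We then group old iterates into blocks, as in fast summation and fast convolution methods \cite{GR,LS}.

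Assume $q=q(M)>0$, and let $Z$ be a $q$-symbol. Let $\omega(\zeta)=(1-\zeta)/(1+\zeta)$, an involution that exchanges $\DD$ and the right half-plane. Define
\[
t=\max\Bigl\{e^2,\frac{1+q}{1-q}\Bigr\},\qquad \tau=1-\frac1{\log t},\qquad\vartheta=\frac{\pi}{4\log t},\qquad\sigma=\sin\vartheta\ge\frac1{2\log t}.
\]
Note that $t\le e^2+2T(M)$. The map $\chi(\zeta)=\omega(\omega(\zeta)^\tau)$ sends $\DD$ into itself, has real coefficients and fixes $0$. Hence $\tilde Z=Z\circ\chi$ is a $\tilde q$-symbol with the same $\gamma$, where $\omega(\tilde q)=\omega(q)^{1/\tau}$. Since $1/\tau\le1+2/\log t$,
\begin{equation}\label{qtilde}
1-\tilde q\ge\omega(\tilde q)\ge t^{-1/\tau}\ge1/(8t).
\end{equation}

Write $\Delta\tilde Z_k=\tilde Z_{k+2}-\tilde Z_k$. A \emph{block} is a set $\mathcal I=\{j2^l+1,\dots,(j+1)2^l\}$ with $j,l\ge0$, and $r(\mathcal I)$ is its largest element. It is \emph{admissible at time $n$} if $r(\mathcal I)<n$ and $|\mathcal I|-1\le\sigma(n-r(\mathcal I))/4$. The maximal admissible blocks form a partition $\Pi_n$ of $\{1,\dots,n-1\}$. For $\epsilon\in\{0,1\}$ and $l\ge0$, define the moments
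\[
v_{\mathcal I,\epsilon,l}=\sum_{\substack{j\ge0\\ i=r(\mathcal I)-\epsilon-2j\in\mathcal I}}\binom jl\,\tilde q^{\,-i}(x_i-x_0).
\]
They do not depend on the current time.

\begin{algorithm}[ht]
\caption{One cycle of compressed GFRB for \eqref{main}}\label{alg:fast}
\begin{algorithmic}[1]
\State \textbf{Initialize:} Choose $x_0\in\HH$. Set $\lambda=1/\gamma$, $N=\lceil8t\log(32t^2)\rceil$, $m=\lceil\log_2(1000t^2N^3)\rceil$.
\For{$n=1,\dots,N$}
\State \textbf{Compute}, storing all products $M^jv_{\mathcal I,\epsilon,l}$ for reuse:
\[
x_n=J_{\lambda A}\Bigl(x_0-\lambda Bx_0-\lambda\tilde q^{\,n}\sum_{\mathcal I\in\Pi_n}\sum_{\epsilon=0}^1\sum_{l=0}^{m-1}\bigl(\Delta^l\tilde Z_{n-r(\mathcal I)+\epsilon}\bigr)v_{\mathcal I,\epsilon,l}\Bigr).
\]
\EndFor
\end{algorithmic}
\end{algorithm}

\subsection{Derivation as an Inexact GFRB and Convergence}
The following estimate shows that Algorithm~\ref{alg:fast} satisfies \eqref{inexact} with small errors.

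\begin{lemma}\label{lem:newton}
For integers $k,m\ge1$ and $0\le j\le\sigma k/4$,
\[
\Bigl\|\tilde Z_{k+2j}-\sum_{l<m}\binom jl\Delta^l\tilde Z_k\Bigr\|\le5\gamma k\,2^{-m}.
\]
\end{lemma}
\begin{proof}
Write $p=\omega(\zeta)$, $u=|p|$ and $s=2u/(1+u^2)$. In the sector $|\arg p|\le\frac\pi2+\vartheta$ we have $|\arg p^\tau|\le\frac\pi2-\vartheta$. Therefore
\[
1-|\chi(\zeta)|^2=\frac{4\re p^\tau}{|1+p^\tau|^2}\ge\frac{4\sigma u^\tau}{(1+u^\tau)^2}\ge\frac{4\sigma u}{(1+u)^2}\ge\sigma s .
\]
So $\tilde Z$ extends holomorphically to the corresponding region, which contains $\DD$ and is bounded by two circular arcs through $\pm1$. By Lemma~\ref{lem:symbol}(i), $\|\tilde Z\|\le2\gamma/(1-|\chi|)\le4\gamma/(\sigma s)$ there.

On the two arcs, $|1\mp p|^2=(1+u^2)(1\pm\sigma s)$. This gives
\[
|\zeta|^{-1}\le e^{-\sigma s},\qquad|\zeta^{-2}-1|=\frac{4u}{|1-p|^2}\le2s,\qquad\Bigl|\frac{d\zeta}\zeta\Bigr|\le\frac{2\,du}{(1+u^2)\cos\vartheta}.
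\]
In Cauchy's formula $\Delta^m\tilde Z_k=\frac1{2\pi i}\oint\tilde Z(\zeta)(\zeta^{-2}-1)^m\zeta^{-k-1}d\zeta$, the integrand is bounded near $\pm1$. We may thus move the contour to the arcs. Since $\vartheta\le\pi/8$,
\[
\|\Delta^m\tilde Z_k\|\le\frac{9\gamma}\sigma\sup_{s>0}(2s)^{m-1}e^{-k\sigma s}\le\frac{9\gamma}\sigma(m-1)!\Bigl(\frac2{k\sigma}\Bigr)^{m-1}.
\]
The remainder in Newton's forward formula is at most $\binom jm\sup_{k'\ge k}\|\Delta^m\tilde Z_{k'}\|$. For $j\le\sigma k/4$ this is at most $(9\gamma j/\sigma)2^{1-m}\le5\gamma k2^{-m}$.
\end{proof}

\begin{theorem}\label{thm:single}
Let $0<\varepsilon<1$. A deterministic method that guarantees $\|\hat x-x^*\|\le\varepsilon\|x_0-x^*\|$ on all instances of type $M$ needs at least $T(M)\log(1/\varepsilon)$ evaluations of $B$. Repeated cycles of Algorithm~\ref{alg:fast} give this guarantee with
\[
O\bigl(t\log^3t\,\log(t/\varepsilon)\bigr)\ \text{evaluations of }B\qquad\text{and}\qquad O\bigl(t\log(t/\varepsilon)\bigr)\ \text{resolvents},
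\]
where $t\le e^2+2T(M)$ and the implied constants are absolute.
\end{theorem}
\begin{proof}
A single evaluation is a round, so the lower bound follows from Theorem~\ref{thm:main}.

Consider one cycle. Apply Lemma~\ref{lem:newton} with $k=n-r(\mathcal I)+\epsilon$ to each index $i=r(\mathcal I)-\epsilon-2j$ of each block in $\Pi_n$. Admissibility gives $j\le\sigma k/4$. Hence the iterates satisfy \eqref{inexact} for $(\tilde Z,\tilde q)$ with $\|\xi_n\|\le5\gamma N^22^{-m}\max_{i<n}\|x_i-x_0\|$. By Theorem~\ref{thm:upper}, \eqref{qtilde} and the choice of $m$,
\[
\|e_n\|\le16t\,\tilde q^{\,n}\|e_0\|+\frac1{100t^2}\max_{i<n}\|x_i-x_0\| .
\]
Induction gives $\|x_n-x_0\|\le18t\|e_0\|$. Since $\tilde q^{\,N}\le1/(32t^2)$, we obtain $\|e_N\|\le\|e_0\|/t$. So $\lceil\log(1/\varepsilon)/\log t\rceil$ cycles suffice.

It remains to count the evaluations in a cycle. If $\mathcal I\in\Pi_n$, the block $\mathcal I'\supset\mathcal I$ of twice the length is not admissible. Thus $n-r(\mathcal I')<8|\mathcal I|/\sigma$, and $n-\min\mathcal I\le10|\mathcal I|/\sigma$. If $v_{\mathcal I,\epsilon,l}\ne0$, then $r(\mathcal I)-\epsilon-2l\in\mathcal I$, so the polynomial applied to this moment has degree at most $n-\min\mathcal I$. Over the whole cycle, each of the $2m$ moments of $\mathcal I$ therefore needs at most $10|\mathcal I|/\sigma$ products with $M$. The blocks in $\{1,\dots,N\}$ have total length at most $N(1+\log_2N)$. A cycle thus uses at most
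\[
1+20mN(1+\log_2N)/\sigma=O(t\log^4t)
\]
evaluations and $N=O(t\log t)$ resolvents. Multiplying by the number of cycles completes the proof.
\end{proof}

\section{Examples}
We now compute or estimate $q(M)$ for several operators. Let $q_{\rm PR}=\inf_{c>0}\|C_c\|$. This is the contraction factor guaranteed by optimally tuned Peaceman--Rachford splitting \cite{LM}, which uses resolvents of $B$.

\begin{lemma}\label{lem:bounds}
If $M$ is not a multiple of $I$, then $q_{\rm PR}\le q(M)\le q_W$. If $M$ has a minimal polynomial of degree $d\ge2$, then also $q(M)^{d-1}\le q_{\rm PR}$.
\end{lemma}
\begin{proof}
For a $q$-symbol, $F=(\gamma I-Z)(\gamma I+Z)^{-1}$ is contractive and vanishes at $0$. Schwarz's lemma gives $\|C_\gamma\|\le q$. A $q_W$-symbol was constructed in Theorem~\ref{thm:feasible}. For the last claim, note that $C_c\in\PP_{d-1}$, and apply Lemma~\ref{lem:symbol}(iii) to $F=\zeta^{d-1}C_c/\|C_c\|$.
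\end{proof}

\begin{example}[Symmetric operators and rotations]
If $M$ is symmetric and $\mu<L$ are the extreme points of its spectrum, then $W=[\mu,L]$. If $M=\mu I+K$ with $K^*=-K\ne0$, then $W$ is the segment with endpoints $\mu\pm i\|K\|$. In both cases $q_{\rm PR}=q_W$, and we obtain, respectively,
\[
q(M)=\frac{\sqrt\kappa-1}{\sqrt\kappa+1}\qquad\text{and}\qquad q(M)=\frac{\|K\|}{\mu+\sqrt{\mu^2+\|K\|^2}} .
\]
Clustering of the spectrum is thus of no help here, although with two eigenvalues and $A=0$ the problem is solved in two evaluations. For every $2\times2$ matrix, $q(M)=q_{\rm PR}$.

In particular, let $K$ be the planar rotation considered in \cite{SVY}. The exact barrier for $\mu I+K$ is $\sqrt{1+\mu^2}-\mu$, for every deterministic method. For the other operator considered there, $q(I)=0$, so there is no barrier.
\end{example}

In the remaining examples we use the behavior of the Green function at a corner. If $\triangle$ is a fixed triangle with interior angle $2\theta$ at the vertex $0$, the Schwarz--Christoffel formula gives
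\begin{equation}\label{corner}
g_\triangle(s)=O\bigl(|s|^{\pi/(2\pi-2\theta)}\bigr)\qquad(s\to0).
\end{equation}

\begin{example}[The cost of feasibility]
Fix $\theta\in(0,\pi/2)$. For large $\kappa$, let $M$ be a real normal $3\times3$ matrix with eigenvalues $1$ and $\kappa e^{\pm i\theta}$. Lemma~\ref{lem:bounds}, with $d=3$ and $c=\sqrt\kappa$, gives $T(M)=O(\sqrt\kappa)$. On the other hand, $W$ contains $1+\kappa\triangle$ for a fixed triangle as in \eqref{corner}. Hence $g_W(0)=O(\kappa^{-\pi/(2\pi-2\theta)})$. By Theorem~\ref{thm:feasible}, every feasible method needs at least a constant times $\kappa^{\pi/(2\pi-2\theta)}\log(1/\varepsilon)$ evaluations. The exponent tends to $1$ as $\theta\to\pi/2$. So adding further reflection terms to \eqref{GFRB}, even with adaptive scalar weights, can leave an almost quadratic gap to the optimum.
\end{example}

\begin{example}[Four different exponents]\label{ex:four}
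For large $h$, let $M$ be a real normal operator with spectrum
\[
\mathcal S=\{1\pm ih\}\cup[h,h^2]\cup\{h^2(1\pm i)\},
\]
so that $\kappa=\sqrt2h^2$. We prove the bounds in Table~\ref{tab}. Below, $c_0,c_1,c_2$ are positive absolute constants.

\begin{table}[ht]
\centering
\caption{Rounds per unit of $\log(1/\varepsilon)$, as $\varepsilon\to0$, in Example~\ref{ex:four}.}\label{tab}
\begin{tabular}{ll}
\toprule
Setting & Order\\
\midrule
$A=0$, forward evaluations & at most $\kappa^{1/4}$\\
Any $A$, resolvents of $B$ & at most $\kappa^{1/2}$\\
Any $A$, forward evaluations, that is, $T(M)$ & between $\kappa^{3/4}$ and $\kappa^{3/4}\log\kappa$\\
Any $A$, feasible forward evaluations & at least $\kappa^{5/6}$\\
\bottomrule
\end{tabular}
\end{table}

\emph{Upper bounds.} Let $p_k$ be the Chebyshev polynomial of degree $k$ for $[h,h^2]$, multiplied by the real quartic that vanishes at the other four points of $\mathcal S$. The residual polynomials $p_k/p_k(0)$ decay on $\mathcal S$ at the rate $e^{-c_0/\sqrt h}$, which gives the first row. The identity
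\begin{equation}\label{cayley}
1-\Bigl|\frac{c-s}{c+s}\Bigr|^2=\frac{4c\re s}{|c+s|^2}
\end{equation}
gives $\|C_h\|\le1-c_1/h$, and hence the second row.

Next, $\max_{\mathcal S}|p_k/p_k(-h)|=O(h^2e^{-c_0k/\sqrt h})$. The polynomial $2h\bigl(1-p_k(s)/p_k(-h)\bigr)/(h+s)-1$ approximates $(h-s)/(h+s)$ on $\mathcal S$ to the same order. So there are $n=O(\sqrt h\log h)$ and $P_j\in\PP_{jn}$ with $\|C_h-P_j\|\le h^{-2j}$ for $j\ge1$. Put $P_0=0$, define $q$ by $q^{-n}=1+c_1/(2h)$, and let
\[
F(\zeta)=\sum_{j\ge1}(P_j-P_{j-1})(\zeta/q)^{jn}.
\]
Then $F(q)=C_h$, and $\|F\|\le q^{-n}(1-c_1/h)+O(h^{-2})\le1$ on $\DD$. By Lemma~\ref{lem:symbol}(iii), $T(M)=O(h^{3/2}\log h)$.

\emph{Lower bound on $T(M)$.} Write a $q$-symbol as $Z(\zeta)=z(M,\zeta)$, where the $k$th coefficient of $z(s,\cdot)$ is a real polynomial of degree at most $k$ in $s$. Then $\re z(s,\cdot)>0$ on $\DD$ for $s\in\mathcal S$. On the disk $\mathcal D=\{|s-h|\le3h\}$, the Green function of $[h,h^2]$ is at most $c_2/\sqrt h$. Put
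\[
r=e^{-2c_2/\sqrt h},\qquad c=z(h,r)>0,\qquad f=\frac{c-z}{c+z}=\sum_kf_k(s)\zeta^k .
\]
Each $f_k$ has degree at most $k$ and is bounded by $1$ on $\mathcal S$. By Lemma~\ref{lem:conformal}(i), the series $f(\cdot,r)$ converges on $\mathcal D$ and is bounded there by $(1-\sqrt r)^{-1}$. The same argument applies to every power of $f$, so in fact $|f(\cdot,r)|\le1$ on $\mathcal D$. Since $f(h,r)=0$, Schwarz's lemma gives $|f(s_0,r)|\le1/2$ at $s_0=1+ih$.

At $s_0$, the right-hand side of \eqref{cayley} is at most $2/h$ for every $c>0$. Hence $1-|f(s_0,q)|^2\le2/h$, and also $q\ge q_{\rm PR}\ge\sqrt{1-2/h}\ge r$. The Schwarz--Pick lemma for $f(s_0,\cdot)$ now yields
\[
\frac h2\le\frac{1+|f(s_0,q)|}{1-|f(s_0,q)|}\le3\,\frac{(1+q)(1-r)}{(1-q)(1+r)}\le\frac{6(1-r)}{1-q}.
\]
Thus $1-q(M)=O(h^{-3/2})$, which completes the third row.

\emph{Feasible methods.} The set $W$ contains the triangle with vertices $1$ and $1+(h^2-1)(1\pm i)$. By \eqref{corner}, $g_W=O(h^{-2/3})$ on $\{|s-1|\le h\}$. The function $g_W$ is harmonic in the left half of this disk and vanishes on its vertical diameter. Odd reflection and the interior gradient estimate give $g_W(0)=O(h^{-5/3})$. Theorem~\ref{thm:feasible} gives the last row.
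\end{example}

\section{Conclusion}
For each strongly monotone linear operator, we identified the best rate at which \eqref{main} can be solved from forward evaluations and resolvents. The rate is the value of an interpolation problem for functions with positive real part. A stationary GFRB method with polynomial coefficients attains it, so adaptive choices and additional resolvents cannot improve it. Restricting the evaluations to feasible points, as the classical reflected methods do, can cost a power of the condition number.

The rate is exact when evaluations are counted in rounds. For single evaluations it is exact when $q(M)=q_W$, and in general we have determined the complexity only up to logarithmic factors. Our lower bounds concern deterministic methods in high dimension, and the operator $A$ in Lemma~\ref{lem:chain} is not a subdifferential. It remains open whether the logarithmic factors are necessary, and what replaces $q(M)$ when $A$ is restricted to subdifferentials.

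\begin{thebibliography}{99}\small
\bibitem{Az} W.~Azizian, D.~Scieur, I.~Mitliagkas, S.~Lacoste-Julien, and G.~Gidel. Accelerating smooth games by manipulating spectral shapes. In \emph{AISTATS}, 2020.
\bibitem{BC} H.~H. Bauschke and P.~L. Combettes. \emph{Convex Analysis and Monotone Operator Theory in Hilbert Spaces}. Springer, 2nd edition, 2017.
\bibitem{Beck} B.~Beckermann. Image num\'erique, GMRES et polyn\^omes de Faber. \emph{C. R. Math. Acad. Sci. Paris}, 340, 2005.
\bibitem{CEMMU} C.~Chen, E.~N. Epperly, M.~W. Mahoney, R.~A. Meyer, and J.~Urschel. A new angle on matrix-vector complexity. arXiv:2611.31955, 2026.
\bibitem{Dahl} G.~Dahlquist. G-stability is equivalent to A-stability. \emph{BIT}, 18, 1978.
\bibitem{DEM} M.~Derezi\'nski, E.~N. Epperly, and R.~A. Meyer. The matrix-vector complexity of $Ax=b$. arXiv:2602.04842, 2026.
\bibitem{Dungey} N.~Dungey. Subordinated discrete semigroups of operators. \emph{Trans. Amer. Math. Soc.}, 363, 2011.
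\bibitem{DurenH} P.~L. Duren. \emph{Theory of $H^p$ Spaces}. Academic Press, 1970.
\bibitem{DurenU} P.~L. Duren. \emph{Univalent Functions}. Springer, 1983.
\bibitem{Eier} M.~Eiermann. On semiiterative methods generated by Faber polynomials. \emph{Numer. Math.}, 56, 1989.
\bibitem{GR} L.~Greengard and V.~Rokhlin. A fast algorithm for particle simulations. \emph{J. Comput. Phys.}, 73, 1987.
\bibitem{JGR} U.~Jang, S.~Das Gupta, and E.~K. Ryu. Computer-assisted design of accelerated composite optimization methods: OptISTA. \emph{Math. Program.}, 2025.
\bibitem{LRP} L.~Lessard, B.~Recht, and A.~Packard. Analysis and design of optimization algorithms via integral quadratic constraints. \emph{SIAM J. Optim.}, 26, 2016.
\bibitem{Levin} L.~A. Levin. Universal sequential search problems. \emph{Probl. Inf. Transm.}, 9, 1973.
\bibitem{LLN} M.~Li, I.~Lestas, and M.~Nagahara. First-order projected algorithms with the same linear convergence rate bounds as their unconstrained counterparts. arXiv:2503.13965, 2025.
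\bibitem{LM} P.-L. Lions and B.~Mercier. Splitting algorithms for the sum of two nonlinear operators. \emph{SIAM J. Numer. Anal.}, 16, 1979.
\bibitem{LS} C.~Lubich and A.~Sch\"adle. Fast convolution for nonreflecting boundary conditions. \emph{SIAM J. Sci. Comput.}, 24, 2002.
\bibitem{MT} Y.~Malitsky and M.~K. Tam. A forward-backward splitting method for monotone inclusions without cocoercivity. \emph{SIAM J. Optim.}, 30, 2020.
\bibitem{Nem} A.~S. Nemirovsky. Information-based complexity of linear operator equations. \emph{J. Complexity}, 8, 1992.
\bibitem{Nev} O.~Nevanlinna. \emph{Convergence of Iterations for Linear Equations}. Birkh\"auser, 1993.
\bibitem{PR} J.~Park and E.~K. Ryu. Exact optimal accelerated complexity for fixed-point iterations. In \emph{ICML}, 2022.
\bibitem{Shehu} Y.~Shehu. The sharp step-size constant for one-call reflection splittings on monotone inclusions. arXiv:2609.18373, 2026.
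\bibitem{Sher} A.~A. Sherstov. Strong direct product theorems for quantum communication and query complexity. \emph{SIAM J. Comput.}, 41, 2012.
\bibitem{SA} H.~Shugart and J.~M. Altschuler. Min-max optimization is strictly easier than variational inequalities. arXiv:2511.03052, 2025.
\bibitem{SVY} S.~Soe, V.~Vetrivel, and J.-C. Yao. On generalized forward-reflected-backward method for monotone inclusion problems. arXiv:2509.02005, 2025.
\bibitem{Tseng} P.~Tseng. A modified forward-backward splitting method for maximal monotone mappings. \emph{SIAM J. Control Optim.}, 38, 2000.
\bibitem{UPS} V.~Ugrinovskii, I.~R. Petersen, and I.~Shames. A robust control approach to asymptotic optimality of the heavy ball method for optimization of quadratic functions. \emph{Automatica}, 155, 2023.
\bibitem{UBDT} M.~Upadhyaya, D.~Berg Thomsen, A.~Dieuleveut, and A.~B. Taylor. An optimal first-order method for smooth and strongly convex composite optimization and its stationary limit. arXiv:2605.22929, 2026.
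\end{thebibliography}

\end{document}
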